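\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\qed{\hfill $\diamond$}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\X}{\mathbb{X}}

\begin{document}
\title{Non-Sequential Stochastic Teams with Countable Measurements:
A Short Proof of Static Reducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-sequential stochastic team, the order in which the agents act may
depend on chance and on earlier actions. Mrani-Zentar, Simpson and Y\"uksel
showed that a causal team with countable measurement spaces is equivalent to a
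static team with independent measurements, through a reduction that does not
depend on the policy. We give a short proof. A policy produces a given
measurement vector exactly when the constant actions that it assigns to that
vector produce it. Dividing the probability of this event by a reference
probability gives the reduction. The argument uses only the unique measurable
solvability of the closed-loop equations, so for countable measurements it also
covers some teams that are not causal. For causal teams with standard Borel
measurement spaces, a separate argument gives the reduction under an absolute
continuity condition.
\end{abstract}

\section{Introduction}

A stochastic team consists of decision makers (DMs) who share a cost but not
their information. The team is \emph{static} if no action affects any
measurement. It is \emph{sequential} if the DMs can be ordered in advance so
that actions affect only later measurements. Witsenhausen \cite{W88} showed
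that, under absolute continuity, a change of measure turns a sequential team
into a static one. This \emph{static reduction} is a basic tool for existence
and dynamic programming results; see, e.g., \cite{Y18}.

For non-sequential teams, even the existence of a trajectory requires an
assumption. Witsenhausen \cite{W71} introduced Causality (C) and
Solvability-Measurability (SM), and proved that the first implies the second.
Andersland and Teneketzis \cite{AT} characterized the deadlock-free systems,
which lie between these two classes.

Mrani-Zentar, Simpson and Y\"uksel \cite[Theorem 3.1]{MSY} proved that a causal
team with countable measurement spaces has a policy-independent static
reduction. Their proof passes to a sequential system of imaginary DMs and
factors the law of its trajectory stage by stage. It then shows that the
measurement and ordering kernels do not depend on the policy, and changes
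measure in both families of kernels. We show that the theorem needs none of
these steps, because the whole measurement vector can be treated at once.

Our proof draws on earlier ideas. The reference measure on a countable set is
Witsenhausen's \cite{W88}. Guessing an outcome and letting the cost check the
guess is the idea of Andersland's reduction \cite{A91} to a sequential problem
with one additional DM; here it is the measurements that are guessed, and
chance makes the guess. The closest computation known to us comes from the
physics of indefinite causal order. For finite alphabets, Baumeler and Wolf
\cite[Sections 4 and 5]{BW} model a closed loop by the product of an open-loop
channel and local operations, and relate its normalization to the uniqueness of
fixed points.

\medskip
\noindent{\bf Contributions.}
(i) We prove \cite[Theorem 3.1]{MSY} from one identity between events
(Theorem \ref{main}), together with a short proof that C implies SM
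(Proposition \ref{CSM}). Measurement spaces are countable, as in that theorem.
Action spaces are standard Borel and the probability space is arbitrary. The
proof gives more: SM suffices in place of C, and the static team has the
original DMs, measurement spaces and policies.

(ii) The reduction is also asserted in \cite{MSY} for causal teams with standard
Borel measurements, under absolute continuity. For completeness we prove this
as well, and show that the densities need not be assumed policy-independent
(Theorem \ref{general}). This part keeps the chain-rule approach of
\cite{W88,MSY} and is not needed for (i).

The comparison of Causality with Causal Implementability in \cite{MSY} is a
separate result, which we neither use nor reprove.

\section{The Non-Sequential Model and Its Properties}

\subsection{The intrinsic model}

We work in the model of \cite{MSY}, which has the following components.
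\begin{enumerate}
\item A probability space $(\Omega,\mathcal F,P)$ and a random variable $\xi$
with law $\mu$ on a measurable space $\X$. In the notation of \cite{MSY},
$\xi=(\omega_0,\omega_{s_0})$.
\item Nonempty standard Borel action and measurement spaces $\U^i$ and $\Y^i$,
$i=1,\dots,N$, with products $\U$ and $\Y$.
\item A measurable measurement map
$\eta=(\eta^1,\dots,\eta^N):\Omega\times\U\to\Y$.
\item The set $\Gamma$ of policies $\gamma=(\gamma^1,\dots,\gamma^N)$, with
$\gamma^i:\Y^i\to\U^i$ measurable. We write
$\gamma(y)=(\gamma^1(y^1),\dots,\gamma^N(y^N))$.
\item A measurable cost $c:\X\times\U\to[0,\infty)$.
\end{enumerate}

\subsection{Causality and solvability}

An \emph{ordering map} assigns to each $(\omega,u)\in\Omega\times\U$ a
permutation $(s_1,\dots,s_N)$ of the DMs. The measurement and action of the
$k$th DM to act are
\[
\bar y^k=\eta^{s_k}(\omega,u),\qquad \bar u^k=u^{s_k}.
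\]
As in \cite{MSY}, these take values in $\bigcup_i\Y^i$ and $\bigcup_i\U^i$,
regarded as standard Borel spaces.

\begin{definition}[Causality]\label{defC}
Property C holds if there is an ordering map such that, for every $k$, the pair
$(s_k,\bar y^k)$ is measurable with respect to the $\sigma$-field
$\sigma(\omega,\bar u^1,\dots,\bar u^{k-1})$ on $\Omega\times\U$.
\end{definition}

The definition in \cite{MSY} asks that this $\sigma$-field contain
$E\cap\{(s_1,\dots,s_k)=s\}$ for all $E\in\sigma(\bar y^k)$ and all $s$. Taking
finite unions and intersections shows that the two definitions agree.

\begin{definition}[Solvability-Measurability]
Property SM holds if, for every $\gamma\in\Gamma$ and $\omega\in\Omega$, the
equation $u=\gamma(\eta(\omega,u))$ has exactly one solution $u_\gamma(\omega)$,
and $u_\gamma$ is measurable.
\end{definition}

Under SM we set $y_\gamma(\omega)=\eta(\omega,u_\gamma(\omega))$, so that
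$u_\gamma=\gamma(y_\gamma)$. The expected cost is
$J(\gamma)=E[c(\xi,u_\gamma)]$.

The next result is due to Witsenhausen \cite{W71}; it appears for
Definition \ref{defC} in \cite{MSY}. We prove it by successive substitution.

\begin{proposition}\label{CSM}
Property C implies Property SM.
\end{proposition}

\noindent\textbf{Proof.}
Fix $\gamma$ and $\omega$. Put $F(u)=\gamma(\eta(\omega,u))$ and $V_k=F^k(\U)$,
so that $\U=V_0\supseteq V_1\supseteq\cdots$. We claim that $s_j$ and
$\bar u^j$ are constant on $V_k$ for all $j\le k$.

This is vacuous for $k=0$; suppose it holds for $k-1$. By Property C, $s_k$ and
$\bar y^k$ are constant on $V_{k-1}$, with values $i$ and $a$, say. Any
$u\in V_k$ lies in $V_{k-1}$ and equals $F(v)$ for some $v\in V_{k-1}$. Hence
$s_k=i$ at $u$, and $\bar u^k=u^i=\gamma^i(\eta^i(\omega,v))=\gamma^i(a)$. This
proves the claim.

Thus $V_N$ is a single point. It is fixed by $F$ because $F(V_N)\subseteq V_N$,
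and every fixed point lies in $V_N$. It equals $F^N(u_0)$ for any fixed
$u_0\in\U$, so it is measurable in $\omega$. \qed

\section{Static Reduction of Non-Sequential Teams}

\begin{definition}
Suppose that SM holds. A \emph{policy-independent static reduction} consists of
a product probability measure $Q=Q^1\otimes\cdots\otimes Q^N$ on $\Y$ and a
measurable function $L:\X\times\Y\times\U\to[0,\infty)$ such that, for every
$\gamma\in\Gamma$,
\begin{equation}\label{red}
P(\xi\in dx,\ y_\gamma\in dy)=L(x,y,\gamma(y))\,\mu(dx)\,Q(dy).
\end{equation}
\end{definition}

Since $u_\gamma=\gamma(y_\gamma)$, equation (\ref{red}) gives
\begin{equation}\label{cost}
J(\gamma)=\int c(x,\gamma(y))\,L(x,y,\gamma(y))\,\mu(dx)\prod_{i=1}^NQ^i(dy^i).
\end{equation}
This is the expected cost of $\gamma$ in a static team with cost function $cL$.
In that team the measurements are exogenous, mutually independent, and
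independent of $\xi$.

\subsection{Countable measurement spaces}

\begin{theorem}\label{main}
Suppose that every $\Y^i$ is countable and that Property C, or only Property
SM, holds. Then the team has a policy-independent static reduction. One may
take any $Q^i$ that give positive mass to every point, and
\[
L(x,y,u)=\frac{p(y|x,u)}{Q(\{y\})},\qquad\text{where}\quad
p(y|x,u)=P\big(\eta(\omega,u)=y\mid\xi=x\big)
\]
is the law of the measurements when the actions are held at the constant $u$.
\end{theorem}

\noindent\textbf{Proof.}
By Proposition \ref{CSM}, SM holds in either case. For all $\gamma\in\Gamma$ and
$y\in\Y$,
\begin{equation}\label{key}
\{\omega: y_\gamma(\omega)=y\}=\{\omega:\eta(\omega,\gamma(y))=y\}.
\end{equation}
Indeed, if $y_\gamma=y$, then $u_\gamma=\gamma(y)$, so
$\eta(\omega,\gamma(y))=y$. Conversely, if $\eta(\omega,\gamma(y))=y$, then
$\gamma(y)$ solves the closed-loop equation. By uniqueness it equals
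$u_\gamma$, so $y_\gamma=y$.

On the right of (\ref{key}), $\gamma(y)$ is a constant action. Therefore,
almost surely,
\[
P(y_\gamma=y\mid\xi)=p(y|\xi,\gamma(y))=L(\xi,y,\gamma(y))\,Q(\{y\}).
\]
Since $\Y$ is countable, this is (\ref{red}).

It remains to note that $p$ can be chosen jointly measurable. Consider the
measurable sets $E\subseteq\Omega\times\U$ for which $P((\omega,u)\in E\mid\xi=x)$
has $[0,1]$-valued versions that are jointly measurable in $(x,u)$. They include
the rectangles and are closed under complements and countable disjoint unions.
By Dynkin's lemma they include each set $\{\eta=y\}$. \qed

\begin{remark}\rm
The reduction in \cite{MSY} is written for imaginary DMs, the $k$th of whom
observes a pair $(s_k,\bar y^k)$ and plays $\gamma^{s_k}(\bar y^k)$. A
representation of that kind follows from (\ref{cost}). Draw the $N$ pairs
independently of each other and of $\xi$, with $s_k$ uniform and
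$\bar y^k\sim Q^{s_k}$. The labels $s_k$ are distinct with probability $N!/N^N$,
and in that case the measurements, sorted by label, have law $Q$. Charge
$(N^N/N!)\,cL$ at the sorted measurements and actions if the labels are
distinct, and zero otherwise. The expected cost is $J(\gamma)$.
\end{remark}

\subsection{Standard Borel measurement spaces under absolute continuity}

The following is \cite[Assumption 3.1]{MSY}, except that the densities may
depend on the policy. Here $s_k,\bar y^k,\bar u^k$ are evaluated at
$(\omega,u_\gamma(\omega))$.

\begin{assumption}\label{AC}
There are probability measures $\bar Q_1,\dots,\bar Q_N$ on $\bigcup_i\Y^i$ such
that, for every $\gamma$ and $k$, the conditional law of $\bar y^k$ given $\xi$
and $(\bar y^j,\bar u^j)_{j<k}$ is almost surely absolutely continuous with
respect to $\bar Q_k$.
\end{assumption}

We use two standard facts about stochastic kernels. In both, $H$ is a measurable
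space and $Z,W$ are standard Borel.
\begin{enumerate}
\item[(a)] Every stochastic kernel from $H$ to $Z\times W$ can be written as
$p(dz|h)\,\pi(dw|h,z)$ with stochastic kernels $p$ and $\pi$
\cite[Proposition 7.27]{BS}.
\item[(b)] Let $p$ be a stochastic kernel from $H$ to $Z$ and $\lambda$ a finite
measure on $Z$. There is a jointly measurable $f(z|h)\in[0,\infty)$ such that
$p(dz|h)=f(z|h)\lambda(dz)$ whenever $p(\cdot|h)\ll\lambda$. This is Doob's
theorem \cite[V.58]{DM}; $f$ is the martingale limit of the ratios
$p(A|h)/\lambda(A)$ along refining finite partitions that generate the Borel
sets.
\end{enumerate}

\begin{theorem}\label{general}
Suppose that Property C holds. A policy-independent static reduction with a
given product probability measure $Q$ exists if and only if, for every
$\gamma\in\Gamma$, the law of $(\xi,y_\gamma)$ is absolutely continuous with
respect to $\mu\otimes Q$. Under Assumption \ref{AC}, this condition holds for
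some $Q$.
\end{theorem}

\noindent\textbf{Proof.}
Necessity is clear from (\ref{red}). Steps 1 and 2 prove sufficiency, and Step 3
proves the last assertion.

\smallskip
\noindent{\bf Step 1.}
Let $Z=\bigcup_i\{i\}\times\Y^i$, and let $\lambda$ be the measure on $Z$ that
equals $Q^i$ on the $i$th piece. Put $z_k=(s_k,\bar y^k)$ and
$h_k=(\xi,z_1,\bar u^1,\dots,z_k,\bar u^k)$, with $h_0=\xi$. By Property C and
the Doob--Dynkin lemma, $z_k$ is a measurable function of $(\omega,h_{k-1})$
that does not depend on $\gamma$. These $N$ functions involve only countably
many sets of $\mathcal F$. Let $w\in W=\{0,1\}^{\mathbb N}$ list the indicators
of those sets. Then $z_k=g_k(w,h_{k-1})$ with $g_k$ measurable.

Let $\pi_0$ be a regular conditional law of $w$ given $\xi$. Recursively, use (a)
to write the image of $\pi_{k-1}(\cdot|h)$ under $w\mapsto(g_k(w,h),w)$ as
$p_k(dz|h)\,\pi_k(dw|h,z)$. No policy enters this construction.

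Under any $\gamma$, the action $\bar u^k=\gamma^{s_k}(\bar y^k)$ is a function of
$z_k$, so conditioning on $h_k$ is the same as conditioning on $(h_{k-1},z_k)$.
By induction, under every $\gamma$, the kernel $p_k$ is the conditional law of
$z_k$ given $h_{k-1}$, and $\pi_k$ is that of $w$ given $h_k$. Let $f_k$ be the
function that (b) gives for $p_k$ and $\lambda$.

\smallskip
\noindent{\bf Step 2.}
Fix $\gamma$. On the event that the ordering is a given permutation $s$, the
vector $(z_1,\dots,z_N)$ is a relabeling of $y_\gamma$. The law of
$(\xi,z_1,\dots,z_N)$ therefore has a density with respect to
$\mu\otimes\lambda^{\otimes N}$. Hence $p_k(\cdot|h_{k-1})\ll\lambda$ almost
surely, and by the chain rule this density is $\prod_kf_k(z_k|h_{k-1})$. Summing
over the permutations $s$ gives (\ref{red}) with
\[
L(x,y,u)=\sum_{s}\ \prod_{k=1}^N
f_k\Big((s_k,y^{s_k})\,\Big|\,x,\big((s_j,y^{s_j}),u^{s_j}\big)_{j<k}\Big).
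\]

\noindent{\bf Step 3.}
Under Assumption \ref{AC}, induction on $k$ and Fubini's theorem show that the
law of $(\xi,\bar y^1,\dots,\bar y^k)$ is absolutely continuous with respect to
$\mu\otimes\bar Q_1\otimes\cdots\otimes\bar Q_k$. Choose $Q^i$ to dominate the
restrictions of $\bar Q_1,\dots,\bar Q_N$ to $\Y^i$. A $\mu\otimes Q$-null set,
with its $\Y$-coordinates rearranged in any order, is then null for
$\mu\otimes\bar Q_1\otimes\cdots\otimes\bar Q_N$. Since $y_\gamma$ is always one
of the $N!$ rearrangements of $(\bar y^1,\dots,\bar y^N)$, such a set has
probability zero under the law of $(\xi,y_\gamma)$. \qed

\section{Examples}

The first example has a static reduction although it is not causal. It is the
deadlocked system of \cite[Example 2.2]{MSY}, a version of Witsenhausen's
solvable non-causal system \cite{W71}; see also \cite{HDC}.

\begin{example}\rm
Let $N=3$, $\Omega=\U^i=\Y^i=\{0,1\}$, $\xi=\omega$, and
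\[
\eta(\omega,u)=\omega\,\big((1-u^2)u^3,\ (1-u^3)u^1,\ (1-u^1)u^2\big).
\]
No $\eta^i(1,\cdot)$ is constant, so Property C fails at $k=1$.

To check SM, it suffices to show that $y=\eta(\omega,\gamma(y))$ has exactly one
solution. This is clear for $\omega=0$. For $\omega=1$, put $a=\gamma(0,0,0)$
and note that $\eta$ takes values in $\{0,e_1,e_2,e_3\}$, where the $e_i$ are the
unit vectors. The vector $0$ is a solution exactly when $\eta(1,a)=0$. Also,
$\gamma(e_i)$ differs from $a$ at most in coordinate $i$, which $\eta^i$ ignores.
So $e_i$ is a solution exactly when $\eta(1,a)=e_i$. The unique solution is thus
$\eta(1,a)$.

By Theorem \ref{main}, the team is equivalent to a static team in which each DM
observes an independent fair coin and the cost is
$8\,c(\omega,u)\,1_{\{y=\eta(\omega,u)\}}$.
\end{example}

The second example shows why uncountable measurements need a separate argument.

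\begin{example}\rm
Let $N=2$, let $\xi$ be constant, let $\omega$ be uniform on $[0,1]$, and take
$\U^1=[0,1]$, $y^1=\omega$ and $y^2=1_{\{u^1=\omega\}}$. Every constant action
gives $y^2=0$ almost surely, whereas the policy $\gamma^1(y^1)=y^1$ gives
$y^2=1$. Thus the laws under constant actions no longer determine $L$.
Theorem \ref{general} still applies, with $Q^1$ and $Q^2$ uniform, and one may
take $L=2$ where $y^2=1_{\{u^1=y^1\}}$ and $L=0$ elsewhere.
\end{example}

\section{Conclusion}

For countable measurement spaces, static reducibility follows from the identity
(\ref{key}). Causality serves only to make the closed loop uniquely and
measurably solvable. The concluding section of \cite{MSY} suggests that
solvability alone yields only reductions that involve the policy;
Theorem \ref{main} shows that this is not so for countable measurements. For
standard Borel measurements, our proof uses both Causality and absolute
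continuity, and we do not know whether SM can replace Causality there.

\end{document}
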